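\documentclass[conference,10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PM}{\mathrm{PM}}\newcommand{\LL}{\mathrm{L}}
\newcommand{\MSE}{\mathit{MSE}}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bK}{\mathbf{K}}\newcommand{\bP}{\mathbf{P}}
\newcommand{\bR}{\mathbf{R}}\newcommand{\bX}{\mathbf{X}}
\newcommand{\bOm}{\bm{\Omega}}\newcommand{\bDe}{\bm{\Delta}}
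\newcommand{\bGa}{\bm{\Gamma}}\newcommand{\bSi}{\bm{\Sigma}}
\newcommand{\bd}{\mathbf{d}}\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}\newcommand{\bq}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\allowdisplaybreaks

\begin{document}
\title{The Price of Linearizing Binary Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lan, Chiang, and Studer observed in 2018 that a linear estimator for probit regression performs about as well as the posterior mean. We determine how much it can lose. For every design matrix and every zero-mean Gaussian prior, it explains at least the fraction $\rho/\arcsin\rho$ of the variance that the posterior mean explains, measured in the Fisher metric. Here, $\rho=\mathit{SNR}/(1+\mathit{SNR})$. This fraction is $3/\pi\approx95.5\%$ at 0\,dB, always exceeds $2/\pi$, and is best possible at every SNR. We also find the sharp constant for logistic regression and prove design-free guarantees for held-out data. The Euclidean error behaves differently. On the worst designs, the variance explained per bit by linear estimation is of the order of the cube of the optimal value. On the best designs with at most one bit per dimension, linear estimation is exactly optimal, even against adaptive measurements with arbitrary estimators.
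\end{abstract}

\section{Introduction}
Suppose that a vector $\bx\sim\mathcal N(\mathbf 0,\bC_\bx)$ in $\mathbb R^N$ is seen only through the $M$ binary labels
\begin{align}\label{eq:model}
\by=\sign(\bD\bx+\bw).
\end{align}
The design matrix $\bD$ has rows $\bd_m^T$, and the noise $\bw$ has i.i.d.\ entries independent of $\bx$. Standard normal noise gives \emph{probit regression}, which is our default. Standard logistic noise gives \emph{logistic regression}.

Write $\bu=\bD\bx$ and $\bH=\bD\bC_\bx\bD^T$. The signal-to-noise ratio (SNR) of row $m$ is $s_m=H_{mm}$, which we take to be positive. Throughout,
\begin{align*}
s=\max_m s_m,\qquad \rho=s/(1+s).
\end{align*}
We ask how much an estimator loses by being linear in $\by$, when nothing else is assumed about $M$, $N$, $\bD$, or $\bC_\bx$.

\subsection{Relevant Prior Art}
\subsubsection{Estimators}
The mean-squared error $\MSE(\hat\bx)=\E\|\bx-\hat\bx\|^2$ is minimized by the posterior mean (PM) $\hat\bx^\PM=\E[\bx|\by]$, which in general requires high-dimensional integration. Among linear estimators, it is minimized by the L-MMSE estimator
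\begin{align*}
\hat\bx^\LL=\E[\bx\by^T]\,\E[\by\by^T]^{-1}\by .
\end{align*}
Lan, Chiang, and Studer \cite{lan} gave closed forms for $\hat\bx^\LL$ and its MSE for every design. The same estimator is used for one-bit channel estimation \cite{li}, and regression on labels is a common substitute for Gaussian process classification \cite[Sec.~6.5]{gpml}. In the experiments of \cite{lan}, $\hat\bx^\LL$ was close to $\hat\bx^\PM$, especially at low SNR, and predicted about as well on six real datasets. This finding was empirical.

\subsubsection{Analytical Results}
Quantitative comparisons are available for random designs in asymptotic regimes. For Gaussian designs, least squares recovers the direction of $\bx$ \cite{brillinger}, the Bayes risk is known \cite{barbier}, and least squares is nearly the best convex method in the logistic and probit models studied in \cite{taheri}. Orthogonally invariant designs are treated in \cite{zhang}.

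For fixed designs, Fesl \emph{et al.} \cite{fesl} found cases with $\hat\bx^\LL=\hat\bx^\PM$ and studied the gap numerically in others. Ding \emph{et al.} \cite{ding} showed that equality holds exactly when each row of the precision matrix of $\bD\bx+\bw$ has at most two nonzero entries. This does not bound the loss when equality fails.

For optimized designs, Shevchenko \emph{et al.} \cite{shevchenko} proved that \emph{linear} decoders have MSE at least $N-2M/\pi$ when $\bC_\bx=\bI$ and there is no noise. Kipnis and Duchi \cite{kipnis} showed that adaptive one-bit estimation of a scalar Gaussian mean loses a factor $\pi/2$ asymptotically.

\subsection{Contributions}
Our main result, Theorem~\ref{thm:main}, gives the exact worst-case ratio between the variances explained by $\hat\bx^\LL$ and $\hat\bx^\PM$, over all designs and at every SNR. It is nonasymptotic and needs no randomness, incoherence, or conditioning of $\bD$. We know of no earlier result of this kind. Corollary~\ref{cor:logit} does the same for logistic regression. Theorems~\ref{thm:loo} and~\ref{thm:iid} cover held-out data, with constants that we do not claim to be optimal. For the Euclidean MSE, Theorem~\ref{thm:cube} determines the worst-case loss up to absolute constants. Theorem~\ref{thm:best} extends the bound $N-2M/\pi$ to all estimators and all adaptive designs.

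The main proof combines the van Trees inequality \cite{gill} with a weighted form of the majorization theorem of Bapat and Sunder \cite{bapat}. The distortion caused by linearization can be strongly correlated across labels. However, its covariance is a Schur product with $\bH$, and this limits how much of it passes through a ridge regression.

\section{Linear versus Optimal Binary Regression}
For a positive diagonal matrix $\bOm$, let $\|\bv\|_{\bOm}^2=\bv^T\bOm\bv$. The variance \emph{explained} by an estimator is
\begin{align*}
V_{\bOm}(\hat\bx)=\E\|\bD\bx\|_{\bOm}^2-\E\|\bD(\bx-\hat\bx)\|_{\bOm}^2 .
\end{align*}
Its maximum over linear estimators is $V^\LL_{\bOm}=\E\|\bD\hat\bx^\LL\|^2_{\bOm}$, and its maximum over all estimators is $V^\PM_{\bOm}=\E\|\bD\hat\bx^\PM\|^2_{\bOm}$. Their difference is the excess error of $\hat\bx^\LL$. Their ratio is the squared correlation between the two predictions.

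Let $f(u)=\E[y_m|u_m=u]$. Thus $f=2\Phi-1$ in the probit model, with $\Phi$ the standard normal distribution function, and $f(u)=\tanh(u/2)$ in the logistic model. A label has Fisher information $j(u)=f'(u)^2/(1-f(u)^2)$. Let $\bJ$ be diagonal with entries $J_m=\E j(u_m)$.

The choice $\bOm=\bJ$ measures $\bx-\hat\bx$ in the \emph{Fisher metric} $\bD^T\bJ\bD$. The choice $\bOm=\bI$ gives the ordinary prediction error. The two are proportional when all $s_m$ are equal. Replacing $\bD$ by $\bD\bC_\bx^{1/2}$ changes neither, so all proofs take $\bC_\bx=\bI$. We write $\circ$ for the entrywise product.

\subsection{Prediction on the Design}
\begin{thm}\label{thm:main}
In the probit model, for all $M$, $N$, $\bD$, and $\bC_\bx$,
\begin{align}\label{eq:main}
V_\bJ^\LL\ \ge\ \frac{\rho}{\arcsin\rho}\,V_\bJ^\PM .
\end{align}
The same inequality holds for $V_\bI$ if all $s_m$ are equal or if $s\le4$. In all cases, $V_\bI^\LL\ge\frac2\pi V_\bI^\PM$. The constant $\rho/\arcsin\rho$ is best possible for every $s>0$, and $2/\pi$ is the best constant independent of $s$.
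\end{thm}

\begin{rem}
The proof shows that a weighted ridge regression on the labels already achieves these bounds. Also, $V^\LL_\bJ$ is explicit by \cite{lan}. For $s\le1$, it therefore determines $V_\bJ^\PM$ to within $5\%$ on every design.
\end{rem}

We need a matrix inequality and some scalar estimates.

\begin{lem}\label{lem:schur}
Let $\bX$ be symmetric, $\bR\succeq0$, and $\theta\ge0$. Suppose that a function $\psi$ satisfies
\begin{align}\label{eq:twopoint}
(\psi(a)-\psi(b))(b-a)\le\theta\,(\psi(a)+\psi(b))
\end{align}
for all eigenvalues $a,b$ of $\bX$. Then
\begin{align*}
\tr[\psi(\bX)(\bX\circ\bR)]\le\textstyle\sum_m R_{mm}[\psi(\bX)(\bX+\theta\bI)]_{mm}.
\end{align*}
In particular, one can take $\theta=0$ if $\psi$ is nondecreasing.
\end{lem}
\begin{proof}
Write $\bX=\sum_i a_i\be_i\be_i^T$ in an orthonormal eigenbasis, and put $p_{il}=(\be_i\circ\be_l)^T\bR(\be_i\circ\be_l)$. These numbers are nonnegative and symmetric, and $\sum_l p_{il}=\sum_mR_{mm}e_{im}^2$. The trace equals $\sum_{i,l}p_{il}\psi(a_i)a_l$. By \eqref{eq:twopoint},
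\begin{align*}
\psi(a_i)a_l+\psi(a_l)a_i\le\psi(a_i)(a_i+\theta)+\psi(a_l)(a_l+\theta).
\end{align*}
Multiply by $p_{il}/2$ and sum.
\end{proof}

Let $c=1-2/\pi$. For $t>0$ and $r=t/(1+t)$, define
\begin{gather*}
\kappa(t)=\frac{\arcsin r}{r},\qquad \lambda(t)=(1+t)\arccos r,\\
K(t)=\tfrac\pi2\sqrt{1+2ct}.
\end{gather*}

\begin{lem}\label{lem:scalar}
The following hold in the probit model.
\begin{enumerate}
\item[(i)] $j(u)\le\frac2\pi e^{-cu^2}$, and hence $J_m\le1/K(s_m)$.
\item[(ii)] $\frac\pi2\le\lambda(t)\le\kappa(t)K(t)$. If $t\le1$, then also $\lambda(t)\le\frac12(1+\kappa(t))K(t)$.
\item[(iii)] $\kappa$ is increasing, and $(\kappa-1)/K$ is increasing on $(0,4]$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) The number $f(u)^2$ is the planar Gaussian measure of $[-|u|,|u|]^2$. A centered disk of equal area has at least this measure, so $f(u)^2\le1-e^{-2u^2/\pi}$, which is P\'olya's inequality \cite{polya}. Now use $f'(u)^2=\frac2\pi e^{-u^2}$, and average over $u_m$.

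(ii) Concavity gives $\arccos r\ge\frac\pi2(1-r)$, which is the lower bound. Put $b=4/\pi-1$ and
\begin{align*}
q(r)=\frac{4\arccos^2r}{\pi^2(1-r)},\quad\text{so that}\quad \frac{\lambda(t)^2}{K(t)^2}=\frac{q(r)}{1-br}.
\end{align*}
Since $\arccos r=2\arcsin\sqrt{(1-r)/2}$, the function $q$ is a power series in $1-r$ with nonnegative coefficients. Hence $q'''\le0$ on $[0,1)$, and Taylor's theorem at zero gives $q(r)\le1-br+c^2r^2$. It follows that
\begin{align*}
\frac{\lambda(t)}{K(t)}\le1+\frac{c^2}{2(1-br)}\,r^2 .
\end{align*}
The factor multiplying $r^2$ is at most $c/4<1/6$. For $r\le1/2$, it is at most $c^2/(2-b)<1/12$. Both claims follow from $\kappa(t)\ge1+r^2/6$.

(iii) The power series of $(\kappa-1)/r^2$ in $r$ has nonnegative coefficients. The logarithmic derivative of $r^2/K(t)$ is $\frac2{t(1+t)}-\frac c{1+2ct}$. This is positive when $ct(t-3)<2$, which holds for $t\le4$.
\end{proof}

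\begin{proof}[Proof of Theorem~\ref{thm:main}]
We compare both estimators with a linear Gaussian model. Only Step~4 is specific to the probit link.

\emph{Step 1 (Linearization):} Let $\beta_m=\E f'(u_m)$ and $\tilde y_m=y_m/\beta_m$. Stein's lemma gives $\E[\tilde\by\bx^T]=\bD$. Define
\begin{align*}
\kappa_m=\frac{\E f(u_m)^2}{s_m\beta_m^2},\qquad\lambda_m=\frac{1-\E f(u_m)^2}{\beta_m^2}.
\end{align*}
Expand in orthonormal Hermite polynomials:
\begin{align*}
f(u_m)/\beta_m=\sqrt{s_m}\textstyle\sum_{k\ge1}b_{km}h_k(u_m/\sqrt{s_m}),\quad b_{1m}=1.
\end{align*}
Put $R_{mn}=\sum_{k\ge2}b_{km}b_{kn}(H_{mn}/\sqrt{s_ms_n})^{k-1}$. Then $\bR\succeq0$ by the Schur product theorem, and $R_{mm}=\kappa_m-1$. The labels are independent given $\bx$, so
\begin{align}\label{eq:cov}
\Cov(\tilde\by)=\bH+\bH\circ\bR+\diag(\lambda_m).
\end{align}

\emph{Step 2 (Posterior Mean):} The score $\bv=\nabla_\bx\log p(\bx,\by)$ satisfies $\E[\bv\bv^T]=\bI+\bD^T\bJ\bD$. Integration by parts gives $\E[(\hat\bx^\PM-\bx)\bv^T]=\bI$. The Cauchy--Schwarz inequality now yields the van Trees bound: for every positive diagonal $\bK\preceq\bJ^{-1}$,
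\begin{align}\label{eq:vt}
\Cov(\hat\bx^\PM)&\preceq\bI-(\bI+\bD^T\bK^{-1}\bD)^{-1}\notag\\
&=\bD^T(\bH+\bK)^{-1}\bD .
\end{align}
With $\bA=\bH(\bH+\bK)^{-1}$, we obtain
\begin{align*}
V_{\bOm}^\PM\le U:=\tr(\bOm\bA\bH)=\tr(\bOm\bA(\bH+\bK)\bA^T).
\end{align*}

\emph{Step 3 (Ridge Regression):} Suppose that $\bK$ is as in Step~2, and that $\bar\kappa\ge1$ and $\bR'\succeq0$ satisfy
\begin{equation}\label{eq:cond}
\begin{gathered}
\Cov(\tilde\by)\preceq\bH+\bH\circ\bR'+\bar\kappa\bK,\\
\Omega_mK_m\le1,\qquad R'_{mm}\le(\bar\kappa-1)\Omega_mK_m .
\end{gathered}
\end{equation}
We claim that $V^\LL_{\bOm}\ge V^\PM_{\bOm}/\bar\kappa$. Let $\bX=\bK^{-1/2}\bH\bK^{-1/2}$ and $\bP=\bX(\bX+\bI)^{-1}$, so that $\bK^{-1/2}\bA=\bP\bK^{-1/2}$. Lemma~\ref{lem:schur} with $\psi(a)=a^2/(1+a)^2$ gives
\begin{align*}
\tr(\bOm\bA(\bH\circ\bR')\bA^T)&\le\tr(\bK^{-1}\bA(\bH\circ\bR')\bA^T)\\
&=\tr(\bP^2(\bX\circ\bR'))\\
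&\le\textstyle\sum_mR'_{mm}K_m^{-1}[\bA\bH\bA^T]_{mm}\\
&\le(\bar\kappa-1)\tr(\bOm\bA\bH\bA^T).
\end{align*}
Hence $\E\|\bA\tilde\by\|_{\bOm}^2\le\bar\kappa U$. The ridge estimator
\begin{align*}
\hat\bx=\bar\kappa^{-1}(\bI+\bD^T\bK^{-1}\bD)^{-1}\bD^T\bK^{-1}\tilde\by
\end{align*}
has $\bD\hat\bx=\bA\tilde\by/\bar\kappa$. Therefore $V_{\bOm}(\hat\bx)\ge2U/\bar\kappa-U/\bar\kappa=U/\bar\kappa$, which proves the claim.

\emph{Step 4 (Constants):} For the probit link, $\beta_m^2=\frac2{\pi(1+s_m)}$, and the arcsine law gives $\E f(u_m)^2=\frac2\pi\arcsin\frac{s_m}{1+s_m}$; see \cite{lan}. Thus $\kappa_m=\kappa(s_m)$ and $\lambda_m=\lambda(s_m)$. By Lemma~\ref{lem:scalar}, each of the following choices satisfies $\bK\preceq\bJ^{-1}$ and \eqref{eq:cond}.
\begin{itemize}
\item Take $\bK=\bJ^{-1}$, $\bOm=\bJ$, $\bR'=\bR$, and $\bar\kappa=\kappa(s)$. This proves \eqref{eq:main} and the case of equal $s_m$.
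\item If $s\le4$, take $K_m=K(s_m)$, $\bOm=\bI/K(s)$, $\bR'=\bR$, and $\bar\kappa=\kappa(s)$.
\item Take $\bK=\bOm=\bI$, $\bar\kappa=\pi/2$, and $\bR'=\bR+\diag((\lambda_m-\frac\pi2)/s_m)$. Here $R'_{mm}=\frac\pi2-1$, because $\kappa_ms_m+\lambda_m=\frac\pi2(1+s_m)$.
\end{itemize}

\emph{Step 5 (Sharpness):} Let $N=1$ and let every row equal $\sqrt s$. By \eqref{eq:cov}, $V_\bI^\LL/M=s^2/(\kappa_1s+\lambda_1/M)\to s/\kappa_1$ as $M\to\infty$. The average label converges almost surely to $f(u_1)$, which determines $u_1$. Martingale convergence gives $V_\bI^\PM/M\to s$. The ratio thus tends to $1/\kappa_1$. Finally, $\kappa(s)\to\pi/2$ as $s\to\infty$.
\end{proof}

In Step~5, the ratio of the two \emph{errors} is unbounded. A multiplicative guarantee for all designs is therefore not possible for the errors themselves.

The closed forms of \cite{lan} do not cover logistic regression, but the comparison does.

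\begin{cor}\label{cor:logit}
In the logistic model, for every design,
\begin{align*}
V_\bJ^\LL\ge\min_m\operatorname{corr}^2\big(u_m,\tanh(u_m/2)\big)\,V_\bJ^\PM .
\end{align*}
For every $s>0$, designs with all $s_m=s$ approach equality.
\end{cor}
\begin{proof}
Here $1-f^2=2f'$, so $J_m=\beta_m/2$ and $\lambda_m=1/J_m$. Apply Step~3 with $\bK=\bJ^{-1}$, $\bOm=\bJ$, $\bR'=\bR$, and $\bar\kappa=\max_m\kappa_m$. By Stein's lemma, $1/\kappa_m$ is the stated squared correlation. Step~5 gives sharpness.
\end{proof}

\subsection{Prediction of Held-Out Data}
We return to the probit model. Let $\hat\bx^\LL_{-m}$ and $\hat\bx^\PM_{-m}$ be computed without the label $y_m$. The variance explained in leave-one-out prediction is $W^\LL=\sum_m\E(\bd_m^T\hat\bx^\LL_{-m})^2$, and $W^\PM$ is defined in the same way.

\begin{thm}\label{thm:loo}
For every design with $s\le1$,
\begin{align*}
W^\LL\ge\frac{W^\PM}{1+(1+s)(\kappa(s)-1)}\ge0.91\,W^\PM .
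\end{align*}
\end{thm}

\begin{rem}
Suppose that the rows are i.i.d.\ from \emph{any} distribution with $\bd^T\bC_\bx\bd\le s\le1$. Conditioning on the rows and using exchangeability gives the same bound for a new test point. The design of Step~5 shows that the constant cannot exceed $1/\kappa(s)$. The worst-case relative loss is thus $(1+o(1))s^2/6$ as $s\to0$.
\end{rem}

\begin{proof}
\emph{Step 1 (Gaussian Predictor):} Put $K_m=K(s_m)$ and $\sigma=s/K(s)$. Then $s_m/K_m\le\sigma\le\min\{1/2,2s/\pi\}$. Let $\bC=\bH+\bK$, let $\bDe$ be the diagonal part of $\bC^{-1}$, and let $\bA=\bI-\bDe^{-1}\bC^{-1}$. The matrix $\bA$ has zero diagonal, so $[\bA\tilde\by]_m$ does not use $y_m$. Direct multiplication gives
\begin{align*}
g_m:=[\bA\bH]_{mm}=[\bA\bC\bA^T]_{mm}=s_m+K_m-1/\Delta_m .
\end{align*}
By the Schur complement formula, $g_m=\mathbf h_m^T\bC_{-m}^{-1}\mathbf h_m$. Here, $\bC_{-m}$ omits row and column $m$, and $\mathbf h_m=(H_{nm})_{n\ne m}$. Applying \eqref{eq:vt} without row $m$ gives
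\begin{align*}
\E(\bd_m^T\hat\bx^\PM_{-m})^2\le g_m\le s_m .
\end{align*}
In particular, $K_m\le1/\Delta_m\le(1+\sigma)K_m$.

By \eqref{eq:cov} and Lemma~\ref{lem:scalar}(ii), $\Cov(\tilde\by)\preceq\bC+\bE$, where $\bE=(\bC-\frac12\bK)\circ\bR\succeq0$. It remains to bound $\tr(\bA\bE\bA^T)$.

\emph{Step 2 (Two-Point Inequality):} Let $\bX=\bDe^{1/2}\bC\bDe^{1/2}$. Then $\bX\succeq\bDe\bK\succeq\bI/(1+\sigma)$ and $\bDe^{1/2}\bA=(\bI-\bX^{-1})\bDe^{1/2}$. The function $\psi(a)=(1-1/a)^2$ is not monotone, but it satisfies \eqref{eq:twopoint} with $\theta=\frac{4\sigma}{3(1+\sigma)}$.

To see this, it suffices to consider $a<b$ with $\psi(a)>\psi(b)$. Then $1/a=1+p$ and $1/b=1-tp$, with $0<p\le\sigma$ and $|t|<1$. We have
\begin{align*}
\frac{(\psi(a)-\psi(b))(b-a)}{\psi(a)+\psi(b)}=\frac p{1+p}\cdot\frac{(1-t^2)(1+t)}{(1+t^2)(1-tp)} .
\end{align*}
The last factor is at most $1$ for $t\le0$. For $t>0$ it is at most $4/3$, because $p\le1/2$ and
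\begin{multline*}
4(1+t^2)(1-t/2)-3(1-t^2)(1+t)\\=1-5t+7t^2+t^3>0 .
\end{multline*}

\emph{Step 3 (Distortion):} Let $\gamma=\max\{1,\frac12+\frac43\sigma\}$. Lemma~\ref{lem:schur} and $\psi(\bX)\preceq(1+\sigma)\psi(\bX)\bX$ give
\begin{align*}
&\tr(\bDe\bA\bE\bA^T)=\tr[\psi(\bX)((\bX-\tfrac12\bDe\bK)\circ\bR)]\\
&\quad\le\sum_mR_{mm}\Big[\psi(\bX)\bX+\frac{\frac43\sigma-\frac12}{1+\sigma}\psi(\bX)\Big]_{mm}\\
&\quad\le\gamma\sum_mR_{mm}\Delta_mg_m\le\gamma\,\frac{\kappa(s)-1}{K(s)}\sum_mg_m .
\end{align*}
We used $[\psi(\bX)\bX]_{mm}=\Delta_mg_m$ and Lemma~\ref{lem:scalar}(iii). Now $1/\Delta_m\le(1+\sigma)K(s)$. Also, $\sigma\le1/2$ implies $\gamma(1+\sigma)\le1+\frac32\sigma\le1+s$. Therefore
\begin{align*}
\E\|\bA\tilde\by\|^2\le\bar\kappa\textstyle\sum_mg_m,\quad \bar\kappa=1+(1+s)(\kappa(s)-1).
\end{align*}
The predictor $\bA\tilde\by/\bar\kappa$ explains at least $\sum_mg_m/\bar\kappa\ge W^\PM/\bar\kappa$. The numerical bound follows from $\kappa(1)=\pi/3$.
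\end{proof}

For i.i.d.\ covariates, a smaller constant holds with no restriction on the SNR. Put $\bar\bd=\bd/\sqrt{1+\bd^T\bC_\bx\bd}$, which corresponds to scaling each input of the sign in \eqref{eq:model} to unit variance.

\begin{thm}\label{thm:iid}
Let the rows $\bd_1,\dots,\bd_M$ and a test point $\bd_0$ be i.i.d.\ from any distribution, independently of $\bx$ and $\bw$. Then
\begin{align*}
\E(\bar\bd_0^T\hat\bx^\LL)^2\ge\tfrac1{2\pi}\,\E(\bar\bd_0^T\hat\bx^\PM)^2 .
\end{align*}
\end{thm}
\begin{proof}
Let $\bGa=\E[\bar\bd_0\bar\bd_0^T]$ have eigenvalues $\gamma_i$, and put $U=\sum_iM\gamma_i^2/(1+M\gamma_i)$.

\emph{Step 1 (Linear Estimator):} The vector $\bv=\sum_m\bar\bd_my_m$ has $\E[\bv\bx^T]=\sqrt{2/\pi}\,M\bGa$ and $\E[\bv\bv^T]\preceq M\bGa+M^2\bB$, where
\begin{align*}
\bB=\tfrac2\pi\E[\arcsin(\bar\bd_1^T\bar\bd_2)\bar\bd_1\bar\bd_2^T]\succeq0 .
\end{align*}
We claim that $\tr[\bGa(\bI+M\bGa)^{-2}\bB]\le\tr[\bGa^3(\bI+M\bGa)^{-2}]$. By continuity, we may assume that $\bar\bd_0$ takes finitely many values $\mathbf a_i$, with probabilities $p_i$. The claim is then Lemma~\ref{lem:schur} with $\psi(a)=a^2/(1+Ma)^2$ and
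\begin{align*}
X_{il}=\sqrt{p_ip_l}\,\mathbf a_i^T\mathbf a_l,\qquad R_{il}=\frac{2\arcsin(\mathbf a_i^T\mathbf a_l)}{\pi\,\mathbf a_i^T\mathbf a_l}.
\end{align*}
Indeed, the power series of $\arcsin(t)/t$ shows that $\bR\succeq0$, and $R_{ii}\le1$. It follows that $\sqrt{2/\pi}(\bI+M\bGa)^{-1}\bv$ explains at least $\frac2\pi(2U-U)=\frac2\pi U$ of the variance of $\bar\bd_0^T\bx$.

\emph{Step 2 (Posterior Mean):} Reveal the unquantized values $u_m+w_m$. Let $\bSi_m$ be the posterior covariance after $m$ of them, and put $r_m=\E\tr[\bGa(\bI-\bSi_m)]$. Then $\E(\bar\bd_0^T\hat\bx^\PM)^2\le r_M$.

Let $\bGa'$ be $\bGa$ with its eigenvalues capped at $1/(2M)$. With $e=1-\bar\bd_m^T(\bI-\bSi_{m-1})\bar\bd_m$, the Gaussian update gives
\begin{align*}
q:=\tr[\bGa'(\bSi_{m-1}-\bSi_m)]=\bar\bd_m^T\bSi_{m-1}\bGa'\bSi_{m-1}\bar\bd_m/e .
\end{align*}
Since $\|\bSi_{m-1}\bar\bd_m\|^2\le e\le1$, we have $q\le qe+(1-e)/(2M)$. Von Neumann's trace inequality gives $\E[qe]\le\tr(\bGa\bGa')$. Also, $\E[1-e]=r_{m-1}\le r_M$. Summing over $m$ yields
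\begin{align*}
r_M\le\tr(\bGa-\bGa')+M\tr(\bGa\bGa')+r_M/2 .
\end{align*}
For $t>0$, we have $(1-\frac1{2t})_++\min\{t,\frac12\}\le\frac{2t}{1+t}$. Taking $t=M\gamma_i$ gives $r_M\le4U$.
\end{proof}

\subsection{Euclidean MSE for the Worst Design}
From now on, $\bC_\bx=\bI$. Let
\begin{align*}
\eta^\LL=\frac{N-\MSE(\hat\bx^\LL)}M,\qquad\eta^\PM=\frac{N-\MSE(\hat\bx^\PM)}M
\end{align*}
be the variances of $\bx$ explained per bit. If all $s_m$ are equal and $\bD^T\bD$ has condition number $\chi$, then Theorem~\ref{thm:main} gives $1-\eta^\LL/\eta^\PM\le\chi(1-1/\kappa(s))$. Without a bound on $\chi$, the loss is polynomial, and we can determine its order.

\begin{thm}\label{thm:cube}
Every design satisfies
\begin{align}\label{eq:cube}
\eta^\LL\ge\max\Big\{\frac{(\eta^\PM)^3}{43},\ \frac{3(\eta^\PM)^2}{\sqrt{1+s}}\Big\}.
\end{align}
Conversely, for every $s\ge1$ and integer $T\ge1$, there is a design with all $s_m=s$ and
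\begin{align}\label{eq:cubesharp}
\eta^\PM\ge\frac1{81T},\qquad\eta^\LL\le101\max\Big\{\frac1{T^3},\frac1{T^2\sqrt s}\Big\}.
\end{align}
Moreover, for all $s,\varepsilon>0$, some design with all $s_m=s$ has $\MSE(\hat\bx^\PM)\le\varepsilon N$ and $\MSE(\hat\bx^\LL)\ge(1-\varepsilon)N$.
\end{thm}
\begin{proof}
Let $\bar\bD$ have rows $\bar\bd_m^T$, let $S$ be the sum of its singular values, and put $V=M\eta^\PM$.

\emph{Step 1 (Square Bound):} We have $\E[\by\bx^T]=\sqrt{2/\pi}\,\bar\bD$ and $\|\by\|^2=M$. Let $\mathbf O$ be the partial isometry in the polar decomposition of $\bar\bD$. The best multiple of $\mathbf O^T\by$ gives
\begin{align}\label{eq:nuclear}
M\eta^\LL\ge2S^2/(\pi M).
\end{align}
Use \eqref{eq:vt} with $K_m=K(s_m)\ge\frac43\sqrt{1+s_m}$. Since $t^2/(1+t^2)\le t/2$, the number $V$ is at most half the sum of the singular values of $\bK^{-1/2}\bD$. Thus $V^2\le\frac3{16}\sqrt{1+s}\,S^2$. With \eqref{eq:nuclear}, this gives the second term of \eqref{eq:cube}.

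\emph{Step 2 (Cube Bound):} Let $\bP$ project onto the top $k=\lfloor V/3\rfloor$ right singular vectors of $\bar\bD$. Reveal $\mathbf z=(\bP\bx,\bw)$, and put $\bx'=(\bI-\bP)\bx$. On the range of $\bI-\bP$, let $\bSi'$ be the error covariance of $\E[\bx'|\by,\mathbf z]$. The Gaussian maximum entropy bound gives, in nats,
\begin{align*}
V-k&\le\tr(\bI-\bSi')\le-\log\det\bSi'\\
&\le2I(\bx';\by|\mathbf z)\le2\textstyle\sum_mH(y_m|\mathbf z).
\end{align*}
Let $\epsilon_m=\|(\bI-\bP)\bar\bd_m\|$. Terms with $\epsilon_m=0$ vanish. For the others, $\Pr(y_m=1|\mathbf z)=\Phi(g)$ with $g\sim\mathcal N(0,\epsilon_m^{-2}-1)$.

The binary entropy of $p$ is at most $\sqrt{4p(1-p)}\log2$ \cite{topsoe}. Comparing a square with its inscribed disk gives $1-f(g)^2\le e^{-g^2/2}$. Hence
\begin{align*}
H(y_m|\mathbf z)\le(\log2)\,\E e^{-g^2/4}\le\sqrt2(\log2)\epsilon_m\le\epsilon_m .
\end{align*}
Each remaining singular value is at most $S/(k+1)$, so $\sum_m\epsilon_m^2\le S^2/(k+1)$. Therefore $\frac23V\le2S\sqrt{3M/V}$, that is, $V^3\le27MS^2$. With \eqref{eq:nuclear}, this proves \eqref{eq:cube}.

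\emph{Step 3 (Construction):} Fix $\delta\in(0,1]$ and integers $T,L,k$. The coordinates of $\bx$ are $g_1,\dots,g_k$, $t_1,\dots,t_T$, and one coordinate $\xi_A$ for each of the $n=\binom k3$ triples $A\subset\{1,\dots,k\}$. Put $G_A=\sum_{i\in A}g_i$ and $a=\sqrt{s/(4+\delta^2)}$. For every $A$ and $1\le r\le T$, include a row with
\begin{align*}
u_{A,r}=a(G_A+t_r+\delta\xi_A).
\end{align*}
Also measure each $\sqrt s\,g_i$ and each $\sqrt s\,t_r$ exactly $L$ times. Then all $s_m=s$, $M=nT+L(k+T)$, and $N=n+k+T$.

Let $\beta=\sqrt{2/(\pi(1+s))}$ and $Q_A=\prod_{i\in A}g_i$. We have $\E f'''(u_{A,r})=-\beta/(1+s)$, so integration by parts gives
\begin{align*}
\E[y_{A,r}\xi_A]=\beta a\delta,\qquad\E[y_{A,r}Q_A]=-\beta a^3/(1+s).
\end{align*}
All other labels are uncorrelated with both $\xi_A$ and $Q_A$. Thus $\xi_A+\mu Q_A$ is orthogonal to every label, where $\mu=\delta(1+s)/a^2$. The projection of $\xi_A$ on the span of the labels has norm at most $\mu$, and so
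\begin{align}\label{eq:hidden}
M\eta^\LL\le n\mu^2+k+T .
\end{align}

\emph{Step 4 (Nonlinear Recovery):} Let $s\ge1$ and $\delta^2=\max\{T^{-2},T^{-1}s^{-1/2}\}$. Then $\mu\le10\delta$. Fix $A$, and put
\begin{align*}
\zeta_r=y_{A,r}-f(a(G_A+t_r)),\qquad Z=\textstyle\sum_r\zeta_r .
\end{align*}
Let $a'=a/\sqrt{1+a^2}$. Given $(G_A,\xi_A)$, the $\zeta_r$ are i.i.d.\ with mean $f(a'(G_A+\delta\xi_A))-f(a'G_A)$. This mean has absolute value at most $\delta|\xi_A|$.

Let $y'=\sign(a(G_A+t_r)+w')$, with fresh noise $w'$. Jensen's inequality gives $\E\zeta_r^2\le4\Pr(y_{A,r}\ne y')$. This probability is $1/\pi$ times the angle between the two Gaussian inputs. Comparing each input with $a(G_A+t_r)$ bounds that angle by $1/a+\delta/2$. Hence $\E\zeta_r^2\le3/\sqrt s+\delta$ and
\begin{align*}
\E Z^2\le T(3/\sqrt s+\delta)+T^2\delta^2\le5T^2\delta^2 .
\end{align*}
Since $\E[Z\xi_A]=T\beta a\delta$ and $\beta^2a^2\ge1/(5\pi)$, a multiple of $Z$ explains at least $1/(25\pi)$ of the variance of $\xi_A$.

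As $L\to\infty$, the repeated rows give consistent estimates of each $g_i$ and $t_r$. Substitute these in $Z$. By bounded convergence, some $L$ gives a function of $\by$ that explains at least $1/80$ of the variance of $\xi_A$. This $L$ depends on neither $A$ nor $k$. Thus $M\eta^\PM\ge n/80$. With \eqref{eq:hidden}, taking $k$ large proves \eqref{eq:cubesharp}.

For the last assertion, choose $\delta$ with $\mu^2\le\varepsilon/2$. As $T\to\infty$, the average $T^{-1}\sum_ry_{A,r}$ tends to $f(a'(G_A+\delta\xi_A))$. So $\xi_A$ has a consistent estimator as $T,L\to\infty$. After truncation, its MSE is at most $\varepsilon/2$ for some $T,L$ independent of $k$. Take $k$ large and use \eqref{eq:hidden} again.
\end{proof}

\subsection{Euclidean MSE for the Best Design}
If the design may be chosen and $M\le N$, linearization costs nothing.

\begin{thm}\label{thm:best}
Let $y_m=\sign(\bd_m^T\bx+b_m+w_m)$, where $\|\bd_m\|^2\le s$ and both $\bd_m$ and the offset $b_m$ may depend on $y_1,\dots,y_{m-1}$. Then every estimator satisfies
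\begin{align*}
\MSE(\hat\bx)\ge N-\tfrac2\pi\rho M .
\end{align*}
For $M\le N$, the L-MMSE estimator attains equality with fixed orthogonal rows of squared norm $s$ and zero offsets. Without noise, both statements hold with $\rho=1$.
\end{thm}
\begin{proof}
We use Caffarelli's theorem \cite{caffarelli}: a probability measure with a log-concave density relative to the standard Gaussian is the image of that Gaussian under a $1$-Lipschitz map. In dimension one, the map is nondecreasing. By Pr\'ekopa's theorem \cite{prekopa}, one-dimensional marginals of such measures belong to the same class.

Condition on the first $m-1$ labels and drop the index $m$. The laws of $\bx$ and of $(\bx,w)$ belong to this class, because $\Phi$ is log-concave. We may assume that $y$ is not constant. Since $y$ is binary, observing it lowers the optimal MSE by $\|\bq\|^2/\Var(y)$, where $\bq=\Cov(\bx,y)$. It suffices to bound this by $2\rho/\pi$.

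Choose $t$ with $\Pr(y=1)=\Phi(-t)$. A unit linear functional $\ell$ of $(\bx,w)$ is distributed as $h(g)$, with $g$ standard normal and $h$ nondecreasing and $1$-Lipschitz. By rearrangement, and because $g-h(g)$ is nondecreasing in $g$,
\begin{align*}
\Cov(\ell,y)&\le2\Cov(h(g),1_{g>t})\\
&\le2\Cov(g,1_{g>t})=f'(t).
\end{align*}
Put $\beta=\Cov(w,y)=\E f'(\bd^T\bx+b)$. Maximizing over $\ell$ and using Lemma~\ref{lem:scalar}(i) gives
\begin{align}\label{eq:onebit}
\|\bq\|^2+\beta^2\le j(t)\Var(y)\le\tfrac2\pi\Var(y).
\end{align}

Next, write $\bx=\mathcal T(\bg)$ with $\bg$ standard Gaussian and $\mathcal T$ $1$-Lipschitz. For Lipschitz functions $F,G$, the Gaussian covariance identity \cite{houdre} states that
\begin{align*}
\Cov(F(\bg),G(\bg))=\textstyle\int_0^1\E[\nabla F(\bg_\tau)^T\nabla G(\bg)]\,\mathrm d\tau,
\end{align*}
where $\bg_\tau$ is a $\tau$-correlated copy of $\bg$. Take $F=\be^T\mathcal T$ for a unit vector $\be$, and $G=f(\bd^T\mathcal T+b)$. This gives $\|\bq\|\le\E\|\nabla G\|\le\sqrt s\,\beta$. By \eqref{eq:onebit}, $\|\bq\|^2\le\frac2\pi\rho\Var(y)$, as required.

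Without noise, the posterior is a Gaussian restricted to a convex set, and \eqref{eq:onebit} holds without the term $\beta^2$. For orthogonal rows, the labels are independent and each explains $2\rho/\pi$ linearly, so equality holds.
\end{proof}

\section{Numerical Results}
Table~\ref{tbl} evaluates the constants in Theorems~\ref{thm:main} and~\ref{thm:loo}. The entries come from the formulas, not from simulations, and hold for every design.

\begin{table}[t]
\centering
\caption{Guarantees for the L-MMSE estimator relative to the PM, rounded down. The two middle columns are sharp.}\label{tbl}
\begin{tabular}{@{}lccc@{}}
\toprule
SNR $s$ & $V_\bJ^\LL/V_\bJ^\PM$ & Correlation & $W^\LL/W^\PM$\\
\midrule
$0.1$ ($-10$\,dB) & 0.998 & 0.999 & 0.998\\
$0.25$ ($-6$\,dB) & 0.993 & 0.996 & 0.991\\
$0.5$ ($-3$\,dB) & 0.980 & 0.990 & 0.971\\
$1$ ($0$\,dB) & 0.954 & 0.977 & 0.913\\
$4$ ($6$\,dB) & 0.862 & 0.928 & --\\
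$10$ ($10$\,dB) & 0.796 & 0.892 & --\\
$s\to\infty$ & 0.636 & 0.797 & --\\
\bottomrule
\end{tabular}
\end{table}

Lan \emph{et al.} reported little loss up to 0\,dB on their random designs. In this range, the predictions of the two estimators have correlation above $0.977$ on \emph{every} design. For the Euclidean MSE, Theorem~\ref{thm:cube} shows that their finding depends on the design, however low the SNR.

\section{Conclusions}
The worst-case ratio between the variances explained by linear and by optimal probit regression is exactly $\rho/\arcsin\rho$ in the Fisher metric. For the Euclidean MSE, the worst designs obey a cube law, while the best designs with $M\le N$ make linear estimation exactly optimal. These results concern squared error averaged over a Gaussian prior. We leave open the exact constant for held-out prediction, the exact constant for $V_\bI$ with unequal row SNRs and $s>4$, and the best design for the posterior mean when $M>N$.

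\end{document}
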